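\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof of the Tight Maximum Load Bounds\\ for Repeated Balls-into-Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, $m$ balls occupy $n$ bins, and in every round each non-empty bin sends one ball to a uniformly random bin. Los and Sauerwald~\cite{LS23} proved matching bounds of order $m/n\cdot\log n$ on the maximum load over long time intervals, for $n\le m\le \mathrm{poly}(n)$. We give a short, self-contained proof based on two drift inequalities, each for a single round. It applies to all $m\ge n\ge2$ and any initial configuration, and shows that with high probability:
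\begin{itemize}
\item In any given interval of $4(m/n)^2\log^2 n$ rounds, the maximum load is $\Omega(m/n\cdot\log n)$ at least once.
\item Within $\Oh(m^2/n)$ rounds, the maximum load drops to $\Oh(m/n\cdot\log n)$.
\item After $\Oh(m^2/n)$ rounds, it is $\Oh(m/n\cdot\log n)$ throughout any given interval of $m^2$ rounds.
\end{itemize}
We also show that for large $n$, the worst-case convergence time $\Oh(m^2/n)$ cannot be improved.
\end{abstract}

\section{Introduction}

Balls-into-bins processes model the random assignment of $m$ jobs to $n$ servers, and the main quantity of interest is the maximum load. When each ball is placed once, uniformly at random (the \textsc{One-Choice} process), and $m\ge n\log n$, the maximum load is w.h.p.\footnote{That is, with probability $1-n^{-\Omega(1)}$. All logarithms are natural.} $m/n+\Theta(\sqrt{m/n\cdot\log n})$~\cite{RS98}.

The \emph{repeated balls-into-bins (RBB)} process of Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP19} keeps the balls moving: in every round, all non-empty bins simultaneously pass one ball to a random bin. For $m=n$, they showed that w.h.p.\ the maximum load falls to $\Oh(\log n)$ within $\Oh(n)$ rounds and stays there for polynomially long. Los and Sauerwald~\cite{LS23} found that the right order for $n\le m\le n^k$, with $k$ constant, is $m/n\cdot\log n$. Writing $\mu:=m/n$, their result has three parts.
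\begin{itemize}
\item \emph{Lower bound}~\cite[Lemma~3.3]{LS23}. For $n\le m\le n^k$, with probability at least $1-n^{-1}$ the maximum load reaches $0.008\,\mu\log n$ in a given interval of length $0.08\,(1-\frac1{4\mu})\,\mu^2\log^4n$.
\item \emph{Convergence}~\cite[Lemma~4.12]{LS23}. For $m\ge n$, with probability $1-e^{-\Omega(n)}$ the maximum load is $\Oh(\mu\log m)$ at some round of a given interval of length $c_r\cdot m^2/n$, where $c_r\approx 1.3\cdot10^{12}$.
\item \emph{Stabilization}~\cite[Theorem~4.14]{LS23}. For $n\le m\le n^k$ and $t_0\ge c_r\cdot m^2/n$, with probability at least $1-n^{-2k}$ the maximum load is $\Oh(\mu\log n)$ throughout $[t_0,t_0+m^2]$.
\end{itemize}

\textbf{Our Results.} We give a simpler proof of all three parts (Theorems~\ref{thm:lower}, \ref{thm:convergence} and~\ref{thm:stabilization}), and it needs no upper bound on $m$. In the lower bound, the constant becomes $1/12$ and the interval has length $4\mu^2\log^2n$. In the convergence bound, $\log m$ becomes $\log n$.

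This also answers two questions from~\cite[Section~7]{LS23}. Stabilization extends to $m=n^{\omega(1)}$, with failure probability $n^{-c}$ for any constant $c$ (Theorem~\ref{thm:stabilization}). For large $n$, the convergence time $\Oh(m^2/n)$ is tight for every $m\ge n$ (Proposition~\ref{pro:tight}). We do not revisit the separate results of~\cite{LS23} on the traversal time and on the case $m<n$.

\medskip
\textbf{Intuition and Techniques.} If a fraction $f$ of the bins is empty, then the load of a non-empty bin has drift $-f$. On average over time $f$ is of order $1/\mu$, but in a particular round it may be zero or close to one.

To our knowledge the only earlier proof is that of~\cite{LS23}, and most of it is spent on high-probability estimates for time averages of $f$. For the upper bound, it uses a coupling with an idealized process, hitting and return time estimates for a single bin, and the method of bounded differences. These feed into an exponential potential adjusted by the history of $f$, and then into a decomposition into excursions. For the lower bound, it uses a martingale concentration inequality with bad events, a coupling with \textsc{One-Choice}, and a Poisson tail estimate.

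We cancel $f$ instead of estimating it. For a load vector $x$, the normalized quadratic potential $Q=\frac1{2m}\sum_i x_i^2$ has drift $-f$ plus a non-negative term of size $\Oh(1/\mu)$. Moreover, $Q$ is at most half of the maximum load. Subtracting a multiple of $Q$ therefore removes the dependence on $f$ at little cost:
\begin{itemize}
\item The corrected load $x_i-Q/2$ has drift $-\Omega(1/\mu)$ whenever it is positive. A Taylor expansion turns this into the upper bounds.
\item For a smoothed version $S$ of the maximum load, $S-3Q$ has drift $\Omega(1/\mu)$, apart from a constant loss in the round where the maximum load reaches $\frac1{12}\mu\log n$. Until then $S-3Q$ can grow by only $\Oh(\mu\log n)$, which gives the lower bound.
\end{itemize}
None of the couplings or concentration inequalities listed above is needed.

\medskip
\textbf{Further Related Work.} The link between the quadratic potential and the empty bins is due to Los and Sauerwald: up to a constant, the upper estimate in our Lemma~\ref{lem:quadratic} is~\cite[Lemma~3.1]{LS23}, which they use for the lower bound only. The smoothing parameter $\Theta(1/\mu)$ in the upper bound is also theirs. The step from negative drift to exponential moments follows Hajek~\cite{H82}, and hyperbolic cosine potentials for balanced allocations appear in Peres, Talwar and Wieder~\cite{PTW15}. Smoothing a maximum by the logarithm of a sum of exponentials is standard, and so is adding a correction term to a Lyapunov function (see, e.g., \cite{K84}). What we add is the use of $Q$ as the correction term for both bounds.

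For constant $m/n$, Cancrini and Posta~\cite{CP20} proved exponential tails for the loads and a linear mixing time, again by first showing that many bins are empty. For the mean-field zero-range process, a continuous-time relative of RBB, Merle and Salez~\cite{MS19} computed at bounded density the limiting time for the largest pile to dissolve. Their formula is a multiple of the largest load minus half the sum of the squared loads, which has the same form as our corrected load.

\medskip
\textbf{Organization.} Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:lower} computes the drift of $Q$ and proves the lower bound. Section~\ref{sec:upper} proves convergence and stabilization, and Section~\ref{sec:conclusions} lists some remaining questions.

\section{Notation and Definitions}\label{sec:notation}

Throughout, $m\ge n\ge2$ and $\mu:=m/n\ge1$. The load of bin $i\in[n]$ after $t$ rounds is $x_i^t$, and $x^0$ is an arbitrary vector of non-negative integers with sum $m$. We write $M^t:=\max_i x_i^t$ for the maximum load, $f^t$ for the fraction of empty bins, and $\kappa^t:=n(1-f^t)$ for the number of non-empty bins.

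\begin{framed}
\noindent\underline{RBB process, from $x^t$ to $x^{t+1}$:}\\[2pt]
Take one ball out of every non-empty bin. Then insert these $\kappa^t$ balls into independent, uniformly random bins.
\end{framed}

We use $\E_t$, $\Var_t$ and $\Pr_t$ for conditioning on the history up to round $t$. When $t$ is clear, $\Delta X:=X^{t+1}-X^t$. Also, $v^+:=\max\{v,0\}$. Given the history, the number $A_i$ of balls that bin $i$ receives in the next round has distribution $\mathrm{Bin}(\kappa^t,1/n)$. Hence
\begin{equation}\label{eq:step}
\Delta x_i=A_i-\one_{x_i^t>0}\ge-1,\qquad
\E_t[\Delta x_i]=\one_{x_i^t=0}-f^t,\qquad
\Var_t[\Delta x_i]=(1-f^t)\Big(1-\frac1n\Big).
\end{equation}

If $X^t$ is a function of $x^t$ and $\sigma\ge t_0$ is a bounded stopping time, then telescoping gives
\begin{equation}\label{eq:telescope}
\E\big[X^\sigma-X^{t_0}\big]=\E\Big[\sum_{t=t_0}^{\sigma-1}\E_t[\Delta X]\Big].
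\end{equation}
Suppose in addition that $X^t\ge0$ and $\E_t[\Delta X]\le b$ for all $t$, where $b\ge0$. Stop when $X^t\ge\lambda$ or $t=t_0+T$, whichever comes first. Then \eqref{eq:telescope} and Markov's inequality give, for any $\lambda>0$,
\begin{equation}\label{eq:maximal}
\Pr\Big[\max_{t\in[t_0,t_0+T]}X^t\ge\lambda\Big]\le\frac{\E[X^{t_0}]+bT}{\lambda}.
\end{equation}

\section{Lower Bound on the Maximum Load for \texorpdfstring{$m\ge n$}{m >= n}}\label{sec:lower}

\subsection{Normalized Quadratic Potential}

Since the loads sum to $m$, the \emph{normalized quadratic potential}
\begin{equation}\label{eq:Q}
Q^t:=\frac1{2m}\sum_{j=1}^n(x_j^t)^2\qquad\text{satisfies}\qquad 0\le Q^t\le \frac{M^t}2.
\end{equation}
Of the two estimates below, the upper one is used in this section and the lower one in Section~\ref{sec:upper}.

\begin{lem}\label{lem:quadratic}
For any round $t\ge0$,
\[
-f^t+\frac{1-f^t}{4\mu}\;\le\;\E_t[\Delta Q]\;\le\;-f^t+\frac1{2\mu}.
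\]
\end{lem}
\begin{proof}
Write $f:=f^t$. Expanding the squares,
\begin{equation}\label{eq:deltaQ}
\Delta Q=\sum_{j=1}^n\frac{x_j^t}{m}\,\Delta x_j+\frac1{2m}\sum_{j=1}^n(\Delta x_j)^2.
\end{equation}
The first sum is a convex combination over the non-empty bins, so by \eqref{eq:step} its expectation is $-f$. For the second, adding variances and squared means gives
\[
\frac1n\sum_{j=1}^n\E_t\big[(\Delta x_j)^2\big]=(1-f)\Big(1-\frac1n\Big)+f(1-f)^2+(1-f)f^2=(1-f)\Big(1+f-\frac1n\Big).
\]
This lies between $(1-f)/2$ and $1$, and it enters \eqref{eq:deltaQ} with the factor $\frac n{2m}=\frac1{2\mu}$.
\end{proof}

\subsection{Smoothed Maximum Load}

Our target is the load $\ell:=\frac1{12}\mu\log n$. If $\log n\le12$, then $M^t\ge\mu\ge\ell$ in every round. So for the rest of this section we assume $\log n>12$, and in particular $\ell>1$.

Let $L:=\lceil\ell\rceil$ and $\beta:=8/\mu$. For a vector $z$ of $n$ non-negative integers, define the \emph{smoothed maximum load}
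\[
S(z):=\frac1\beta\log\Big(\frac1n\sum_{i=1}^ne^{\beta\min\{z_i,L\}}\Big)\in[0,L],
\]
and put $S^t:=S(x^t)$. A random ball raises the average load by $1/n$. The next lemma rests on the fact that, as long as all loads are below $L$, it raises $S$ by slightly more in expectation.

\begin{lem}\label{lem:smooth}
Assume $\log n>12$. For any round $t\ge0$, with $\pi^t:=\Pr_t[M^{t+1}\ge L]$,
\[
\E_t[\Delta S]\ge\frac2\mu-3f^t-3\pi^t.
\]
\end{lem}
\begin{proof}
\textbf{One ball.} Let $z$ have all entries below $L$, and therefore below $\ell$. Then
\[
p_i:=\frac{e^{\beta z_i}}{\sum_je^{\beta z_j}}\le\frac{e^{\beta\ell}}n=n^{-1/3}<e^{-4}<\frac1{50}.
\]
Let $b:=\beta+\beta^2/2$. We have $b\le e^\beta-1$, and $b\le5\beta$ because $\beta\le8$. Adding a ball to bin $i$ increases $\beta S$ by
\[
\log\big(1+(e^\beta-1)p_i\big)\ge\log(1+bp_i)\ge p_i\Big(b-\frac{b^2p_i}2\Big)\ge p_i\Big(\beta+\frac{\beta^2}4\Big),
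\]
where we used $\log(1+u)\ge u-u^2/2$ for $u\ge0$. As $\sum_ip_i=1$ and $\beta/4=2/\mu$, adding a ball to a uniformly random bin increases $S$ by at least $\frac1n(1+\frac2\mu)$ in expectation.

\textbf{One round.} The removals lower each load by at most $1$, so they lower $S$ by at most $1$. Now insert the $\kappa^t$ balls one at a time. No insertion decreases $S$. The vector just before any given insertion is coordinate-wise at most $x^{t+1}$, so with probability at least $1-\pi^t$ all its entries are below $L$. Conditioning on this vector and applying the one-ball bound, we obtain
\[
\E_t[\Delta S]\ge-1+\frac{\kappa^t}n\Big(1+\frac2\mu\Big)(1-\pi^t)\ge-1+\Big(1+\frac2\mu\Big)(1-f^t-\pi^t).
\]
The claim follows from $1+2/\mu\le3$.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{thm}[Lower bound]\label{thm:lower}
For any $m\ge n\ge2$, any initial load vector and any round $t_0\ge0$,
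\[
\Pr\Big[M^t\ge\tfrac1{12}\,\mu\log n\ \text{ for some }t\in[t_0,\,t_0+4\mu^2\log^2n]\Big]\ge1-n^{-1}.
\]
\end{thm}
\begin{proof}
Recall that we may assume $\log n>12$. Since the initial load vector is arbitrary, we may also take $t_0=0$. Let $\tau:=\min\{t\ge0:M^t\ge L\}$. We first bound $\E[\tau]$, for which we may assume $M^0<L$, that is, $M^0<\ell$.

Let $Z^t:=S^t-3Q^t$. When we combine Lemmas~\ref{lem:quadratic} and~\ref{lem:smooth}, the terms in $f^t$ cancel:
\[
\E_t[\Delta Z]\ge\frac1{2\mu}-3\pi^t.
\]
The last term contributes little in total, since $\E\big[\sum_{t<\tau}\pi^t\big]=\sum_{t\ge0}\Pr[\tau=t+1]\le1$. Further, $Z^t\le L\le\ell+1$ for all $t$, and $Z^0\ge-\frac32\ell$ by \eqref{eq:Q}. So \eqref{eq:telescope} with $\sigma:=\min\{\tau,N\}$ gives
\[
\frac{\E[\sigma]}{2\mu}-3\le\E\big[Z^\sigma-Z^0\big]\le\frac52\ell+1.
\]
Letting $N\to\infty$, we get $\E[\tau]\le\mu(5\ell+8)\le13\mu\ell=\frac{13}{12}\mu^2\log n$.

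Let $T:=\lfloor3\mu^2\log n\rfloor$. By Markov's inequality, $\Pr[\tau>T]\le13/36<1/e$ for every initial load vector. By the Markov property, $\Pr[\tau>jT]\le e^{-j}$ for every integer $j\ge1$. It remains to take $j:=\lceil\log n\rceil\le\frac43\log n$.
\end{proof}

For $\log n>12$ we have $4\mu^2\log^2n\le0.06\,\mu^2\log^4n$, and for $\log n\le12$ the load bound holds in every round. So we recover \cite[Lemma~3.3]{LS23} with its stated constants.

\section{Upper Bounds on the Maximum Load and Convergence Time for \texorpdfstring{$m\ge n$}{m >= n}}\label{sec:upper}

\subsection{Corrected Loads and Hyperbolic Cosine Potential}

Define the \emph{corrected load} of bin $i$ as
\[
V_i^t:=x_i^t-\tfrac12Q^t.
\]
By \eqref{eq:Q}, $\frac34M^t\le\max_iV_i^t\le M^t$, so it suffices to bound the corrected loads. Their advantage is that they drift downwards even in rounds with no empty bin.

\begin{lem}\label{lem:corrected}
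For any round $t\ge0$ and any bin $i$, the increment $D:=\Delta V_i$ satisfies:
\begin{enumerate}
\item[(i)] $\E_t[D]\le-\frac1{8\mu}$ if $V_i^t>0$;
\item[(ii)] $\E_t\big[D^2e^{D^+/4}\big]\le26$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $V_i^t>0$, then bin $i$ is non-empty. By \eqref{eq:step} and Lemma~\ref{lem:quadratic},
\[
\E_t[D]\le-f^t+\frac{f^t}2-\frac{1-f^t}{8\mu}\le-\frac1{8\mu}.
\]

(ii) We have $D^2e^{D^+/4}\le D^2+e^D$. This is clear for $D\le0$, and for $D>0$ it follows from $D\le e^{D/e}$ and $\frac2e+\frac14<1$. We bound the expectations of the two terms.

Each $A_j$ is binomial with mean at most $1$, so its factorial moments are at most $1$. Expanding $A_j^4$ in falling factorials gives $\E_t[A_j^4]\le1+6+7+1=15$. As $(\Delta x_j)^4\le A_j^4+1$, the norm $\|X\|:=\E_t[X^2]^{1/2}$ satisfies $\|(\Delta x_j)^2\|\le4$, and hence $\|\Delta x_j\|\le2$. By \eqref{eq:deltaQ} and the triangle inequality,
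\[
\|D\|\le\|\Delta x_i\|+\frac12\|\Delta Q\|\le2+\frac12\Big(2+\frac{4n}{2m}\Big)\le4,
\]
so $\E_t[D^2]\le16$. Next, \eqref{eq:deltaQ} and $\Delta x_j\ge-1$ give $\Delta Q\ge-1$. Therefore $D\le A_i+\frac12$, and
\[
\E_t\big[e^D\big]\le e^{1/2}\Big(1+\frac{e-1}n\Big)^{\kappa^t}\le e^{e-1/2}<10.\qedhere
\]
\end{proof}

We now define the \emph{hyperbolic cosine potential}
\[
\Gamma^t:=\sum_{i=1}^n\psi(V_i^t),\qquad\text{where }\psi(v):=\cosh(\alpha v^+)\text{ and }\alpha:=\frac1{120\mu}.
\]
Since $\frac34M^t\le\max_iV_i^t\le m$, in every round
\begin{equation}\label{eq:range}
\tfrac12\,e^{M^t/(160\mu)}\le\Gamma^t\le n\,e^{\alpha m}=n\,e^{n/120}.
\end{equation}

\begin{lem}\label{lem:drop}
For any round $t\ge0$,
\[
\E_t\big[\Gamma^{t+1}\big]\le(1-2\alpha^2)\,\Gamma^t+15\alpha^2n.
\]
\end{lem}
\begin{proof}
The derivative $\psi'(v)=\alpha\sinh(\alpha v^+)$ is continuous and satisfies $\alpha(\psi-1)\le\psi'\le\alpha\psi$. In particular, $\psi\le\psi(v)\,e^{\alpha d^+}$ between $v$ and $v+d$. Also, $\psi''\le\alpha^2\psi$ away from $0$. So Taylor's formula with integral remainder gives, for all real $v$ and $d$,
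\[
\psi(v+d)\le\psi(v)+\psi'(v)\,d+\tfrac12\alpha^2\,\psi(v)\,d^2e^{\alpha d^+}.
\]
Take $v:=V_i^t$ and $d:=\Delta V_i$. Either $v\le0$ and $\psi'(v)=0$, or $\E_t[d]\le-\frac1{8\mu}=-15\alpha$ by Lemma~\ref{lem:corrected}(i). In both cases, Lemma~\ref{lem:corrected}(ii) and $\alpha\le1/4$ yield
\begin{align*}
\E_t\big[\psi(V_i^{t+1})\big]
&\le\psi(v)-15\alpha\,\psi'(v)+13\alpha^2\psi(v)\\
&\le\psi(v)-15\alpha^2\big(\psi(v)-1\big)+13\alpha^2\psi(v)
=(1-2\alpha^2)\,\psi(v)+15\alpha^2.
\end{align*}
Summing over the bins proves the lemma.
\end{proof}

\subsection{Convergence and Stabilization}

Both upper bounds follow directly from Lemma~\ref{lem:drop}.

\begin{thm}[Convergence]\label{thm:convergence}
For any $m\ge n\ge2$, any initial load vector and any round $t_0\ge0$,
\[
\Pr\Big[M^t\le160\,\mu\log(30n)\ \text{ for some }t\in[t_0,\,t_0+240\,m^2/n]\Big]\ge1-e^{-n/120}.
\]
\end{thm}
\begin{proof}
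Again we may take $t_0=0$. Let $\tau:=\min\{t\ge0:\Gamma^t\le15n\}$. By \eqref{eq:range}, the maximum load at round $\tau$ is at most $160\mu\log(30n)$. For $t<\tau$, Lemma~\ref{lem:drop} gives $\E_t[\Gamma^{t+1}]\le(1-\alpha^2)\Gamma^t$. So by induction on $T$ and \eqref{eq:range},
\[
15n\cdot\Pr[\tau>T]\le\E\big[\Gamma^T\one_{\tau>T}\big]\le(1-\alpha^2)^T\,\Gamma^0\le n\,e^{n/120-\alpha^2T}.
\]
For $T:=\lfloor240\,m^2/n\rfloor$ we have $\alpha^2T\ge n/60-1$, and so $\Pr[\tau>T]\le\frac e{15}\,e^{-n/120}$.
\end{proof}

\begin{thm}[Stabilization]\label{thm:stabilization}
Let $m\ge n\ge2$, let the initial load vector be arbitrary, and let $t_0\ge60\,m^2/n$ be a round. For any integer $T\ge0$ and any $z>0$,
\[
\Pr\Big[\max_{t\in[t_0,t_0+T]}M^t\ge160\,\mu z\Big]\le n\Big(17+\frac T{\mu^2}\Big)e^{-z}.
\]
In particular, for any $c>0$,
\[
\Pr\Big[M^t\le160(c+6)\,\mu\log n\ \text{ for all }t\in[t_0,\,t_0+m^2]\Big]\ge1-n^{-c}.
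\]
\end{thm}
\begin{proof}
Iterating Lemma~\ref{lem:drop}, and using \eqref{eq:range} and $2\alpha^2t_0\ge n/120$,
\[
\E\big[\Gamma^{t_0}\big]\le e^{-2\alpha^2t_0}\,\Gamma^0+\frac{15\alpha^2n}{2\alpha^2}\le8.5\,n.
\]
By \eqref{eq:range}, $M^t\ge160\mu z$ implies $\Gamma^t\ge e^z/2$. The first claim now follows from \eqref{eq:maximal} with $\lambda:=e^z/2$ and $b:=15\alpha^2n\le n/(2\mu^2)$. For the second, take $T:=m^2$ and $z:=(c+6)\log n$. Then $T/\mu^2=n^2$, and $n(17+n^2)\le n^6$ for $n\ge2$.
\end{proof}

Choosing $c:=2k$ gives \cite[Theorem~4.14]{LS23}.

\subsection{Tightness of the Convergence Time}

The proof of the maximum load bounds is complete. We add one further consequence of Lemma~\ref{lem:quadratic}.

\begin{pro}\label{pro:tight}
Let $m\ge n\ge2$ and $x^0=(m,0,\ldots,0)$. With probability at least $1/2$, we have $M^t>m/2$ for all $t\le m^2/(8n)$.
\end{pro}
\begin{proof}
Let $Y^t:=\frac1{2m}\sum_i(x_i^t-x_i^0)^2=Q^t-x_1^t+\frac m2$. Then $Y^t\ge0$ and $Y^0=0$. By Lemma~\ref{lem:quadratic} and \eqref{eq:step}, $\E_t[\Delta Y]\le\frac1{2\mu}$. If $M^t\le m/2$, then the first coordinate alone gives $Y^t\ge m/8$. By \eqref{eq:maximal}, this happens within $T$ rounds with probability at most $4nT/m^2$.
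\end{proof}

For any constant $C$, we have $m/2>C\mu\log n$ once $n$ is large enough. So from this configuration, reaching a maximum load of $C\mu\log n$ takes $\Omega(m^2/n)$ rounds with probability at least $1/2$, for every $m\ge n$.

\section{Conclusions}\label{sec:conclusions}

The normalized quadratic potential responds to empty bins exactly as the load of a non-empty bin does. Using it as a correction term reduces both $\Theta(m/n\cdot\log n)$ bounds to calculations about one round, for all $m\ge n\ge2$.

We have not optimized the constants, and our bounds do not determine the leading constant of the maximum load. Like that of~\cite{LS23}, our lower bound concerns some round of an interval, and it would be good to have an equally short argument for a fixed late round. Finally, our cancellation relies on all bins having the same arrival rate. For the process on general regular graphs proposed in~\cite{BCNPP19}, the arrival rate depends on the vertex, and we do not know a suitable correction term.

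\end{document}
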